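# The Fundamental Limit of Robust Adaptive Beamforming: Exact SINR Ceiling, Optimal Uncertainty Radius, and Finite-Sample Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust adaptive beamforming (RAB) works from snapshots that contain the desired signal and from steering vectors that are only approximately known. Its worst-case and covariance-reconstruction formulations were recently shown to be one program with different parameters, which traces signal cancellation to the choice of those parameters. We determine how much cancellation remains under the best choice, or under any other method. Suppose that the signal leaks out of its nominal subspace with relative amplitude at most $\alpha$, and that the interference leaks into it with relative amplitude at most $\beta$. For Gaussian sources, the largest output signal-to-interference-plus-noise ratio (SINR) that can be guaranteed for strong signals is exactly $1/(\alpha\beta)$. When $\beta^2+2\alpha\beta<1$, the classical worst-case beamformer attains this ceiling for exactly one normalized uncertainty radius, namely $\alpha/(\alpha+\beta)$. For $T$ snapshots, signal power $S$ and interference eigenvalues $I_1\ge I_2\ge\cdots$, we prove the minimax law

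$$\frac1{\mathrm{SINR}}\asymp\frac1S+\max_k\min\left\{\frac{\beta^2I_k}{S},\ \frac{\alpha^2S}{I_k}+\frac kT\right\}.$$

It holds with absolute constants for an $N$-sensor array once $S$, $T/N$ and $1/\beta$ exceed an absolute constant. An explicit beamformer attains it without knowing the powers or the number of interferers. A uniform linear array with unknown source directions and an unstructured calibration error of size $\delta$ obeys the same law with $\alpha=\beta=\delta$.

## I. Introduction

The cost of adaptation is well understood when the look direction is exact and the training data are free of the desired signal. Reed, Mallett, and Brennan [1] computed it for sample matrix inversion in 1974. Cheng, Chen, and Song [2] have recently determined its first-order minimax value over all beamformers. Many receivers meet neither condition, and a beamformer that minimizes its output power then cancels part of the signal it is meant to receive.

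Two remedies dominate the literature. Vorobyov, Gershman, and Luo [3] protect every steering vector in a ball around the nominal one, and closely related designs appear in [4], [5]. Gu and Leshem [6] rebuild the interference-plus-noise covariance from the directions outside the signal sector. Zhao, Zhou, Pu, and Palomar [7] proved that the second method is an instance of the first with different parameters, and they solved the common problem in closed form. They concluded that signal cancellation comes from the parameters and is not inherent in the worst-case formulation.

That conclusion leaves open what the best parameters can achieve. In the experiments of [7], reconstruction is nearly optimal on a calibrated array. Under calibration errors it loses about 7 dB and is overtaken by the worst-case design at low signal-to-noise ratio (SNR). Such a loss might call for better parameters or a different formulation, or it might be unavoidable. To decide, one needs a bound valid for every beamformer and a beamformer that meets it.

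This paper supplies both. Its contributions are the following.

- First, we find the exact SINR ceiling. It is $1/(\alpha\beta)$ for any number and strength of interferers, and one eigenvector computation attains it.
- Second, we prove that the beamformer of [3] attains the ceiling for exactly one radius. That radius depends on the interference leakage and can be far larger than the steering vector mismatch.
- Third, we determine the finite-sample minimax SINR, up to absolute constants, as a function of the signal power and the whole interference spectrum. We also prove this law for an imperfectly calibrated linear array with unknown source directions.

Section II gives the model and reviews earlier work. Sections III, IV and V establish the three results in order. Section VI interprets them and treats the linear array, and Section VII concludes. The proofs are in the appendices.

Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix with real eigenvalues, $\mathcal P\{\cdot\}$ is an eigenvector of the algebraically largest one. The letter $C$ denotes a positive constant that may change from line to line and is absolute unless stated otherwise. The symbol $\asymp$ means equality up to absolute factors.

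## II. Signal Model and Existing Approaches

An array of $N$ sensors observes

$$\mathbf x[t]=\mathbf g\,s[t]+\mathbf H\boldsymbol\xi[t]+\mathbf n[t],\qquad t=1,\dots,T, \tag{1}$$

where $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$ with $K\le N$. All entries of $s[t]$, $\boldsymbol\xi[t]$ and $\mathbf n[t]$ are independent $\mathcal{CN}(0,1)$ variables, so source powers are absorbed into $\mathbf g$ and $\mathbf H$. We call $(\mathbf g,\mathbf H)$ a *scene*. Put $\mathbf R_{i+n}=\mathbf H\mathbf H^H+\mathbf I$ and $\mathbf R=\mathbf g\mathbf g^H+\mathbf R_{i+n}$. A *beamformer* is any measurable map from the snapshots to a weight vector $\mathbf w$. Its performance is

$$\mathrm{SINR}=\frac{|\mathbf g^H\mathbf w|^2}{\|\mathbf H^H\mathbf w\|^2+\|\mathbf w\|^2}, \tag{2}$$

taken to be zero at $\mathbf w=\mathbf 0$.

### A. Prior Information

We describe what distinguishes signal from interference by two known matrices of full column rank. The matrix $\mathbf F$ nominally passes the signal, and $\mathbf B\in\mathbb C^{N\times q}$ nominally blocks it. They are normalized so that $\mathbf F\mathbf F^H+\mathbf B\mathbf B^H\preceq\mathbf I$. For leakage levels $0<\alpha,\beta<1$, define

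$$\mathcal C_s=\{\mathbf v:\|\mathbf B^H\mathbf v\|\le\alpha\|\mathbf F^H\mathbf v\|\},\qquad \mathcal C_i=\{\mathbf v:\|\mathbf F^H\mathbf v\|\le\beta\|\mathbf B^H\mathbf v\|\}. \tag{3}$$

A scene is *admissible* if $\mathbf g\in\mathcal C_s$ and $\mathrm{range}(\mathbf H)\subset\mathcal C_i$. Its *powers* are $S=\|\mathbf F^H\mathbf g\|^2>0$ and the squared singular values $I_1\ge I_2\ge\cdots$ of $\mathbf B^H\mathbf H$, padded with zeros. Quadratic conditions that separate the signal from all linear combinations of interferers are also used in [8].

In the *point model*, $\mathbf F$ is a nominal steering vector $\mathbf a$ of unit norm and $[\mathbf a,\mathbf B]$ is unitary. Then $\alpha$ is the tangent of the largest mismatch angle, and $\beta$ is the sidelobe level of the interference subspace. In a *sector model*, $\mathbf F$ and $\mathbf B$ are spatial filters for the signal and interference sectors, as in Section VI-B.

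The converse statements use the following condition.

**(O)** There are orthonormal vectors $\mathbf e_0,\dots,\mathbf e_K$ with $\|\mathbf F^H\mathbf e_0\|=1$ and $\|\mathbf B^H\mathbf e_k\|=1$ for $k\ge1$.

It holds whenever $[\mathbf F,\mathbf B]$ is unitary and $K\le q$. By the normalization, it implies $\mathbf B^H\mathbf e_0=\mathbf 0$, and also $\mathbf F^H\mathbf e_k=\mathbf 0$ and $\mathbf B\mathbf B^H\mathbf e_k=\mathbf e_k$ for $k\ge1$.

### B. The Worst-Case Formulation

Given a nonzero matrix $\boldsymbol\Sigma\succeq\mathbf 0$ and a radius $\varepsilon\in(0,1)$, the beamformer $\mathbf w(\boldsymbol\Sigma,\varepsilon)$ of [3] solves

$$\underset{\mathbf w}{\text{minimize}}\ \ \mathbf w^H\boldsymbol\Sigma\mathbf w\qquad\text{subject to}\ \ \mathbf w^H\mathbf a\ge\varepsilon\|\mathbf w\|+1,\quad\mathrm{Im}[\mathbf w^H\mathbf a]=0. \tag{4}$$

Let $\tau_0$ be the squared distance from $\mathbf a$ to $\mathrm{range}(\boldsymbol\Sigma)$. By [7, Theorem 2], if $\tau_0<\varepsilon^2<1$, then (4) has a unique solution and a positive Lagrange multiplier. After rescaling to unit norm, that solution is characterized by

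$$\boldsymbol\Sigma\mathbf w=\mu(\mathbf a-\varepsilon\mathbf w),\qquad\mu>0,\qquad\mathbf a^H\mathbf w>\varepsilon. \tag{5}$$

### C. Known Performance Results

The effect of signal-contaminated training on sample matrix inversion is analyzed in [9]. The diagonal loading level is optimized under steering errors in [10] and under finite sampling in [11]. These results concern fixed families of beamformers. Worst-case SINR maximization [12] starts from a given uncertainty set for $\mathbf R_{i+n}$ and does not ask what the snapshots reveal about that matrix. The converse in [2] covers all beamformers, but it is asymptotic and assumes signal-free data and an exact look direction.

The closest antecedent of our ceiling is the noise canceller of Widrow et al. [13]. With one interferer and full leakage, the signal-to-interference ratio is $S/(\beta^2I)$ without cancellation. By their power inversion principle it is $I/(\alpha^2S)$ with cancellation. The geometric mean of the two is $1/(\alpha\beta)$. It is also well known that decorrelation alone does not identify a mixture [14]. Our task is to turn this ambiguity into a sharp bound, and to meet that bound against many interferers of unknown powers at once.

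## III. The SINR Ceiling

The obstruction is a pair of scenes that generate the same data but require different weights.

**Lemma 1 (Twin Scenes).** *Assume (O). Fix $S>0$, $I_1\ge\dots\ge I_K>0$ and $k\le K$. There are two admissible scenes with these powers and the same $\mathbf R$ such that every $\mathbf w$ satisfies, in at least one of them,*

$$\frac1{\mathrm{SINR}}\ge\frac1S+\min\left\{\frac{\beta^2I_k}{S},\frac{\alpha^2S}{I_k}\right\}. \tag{6}$$

*Proof:* See Appendix A.

The minimum in (6) is largest at $I_k=\alpha S/\beta$, where it equals $\alpha\beta$. The next theorem shows that no arrangement of interferers forces a larger ratio of output interference to output signal.

**Theorem 1.**

*(i) Assume (O) with $K=1$. For every $S>0$ and every beamformer, even one that is given $\mathbf R$, there is an admissible scene with signal power $S$ in which*

$$\frac1{\mathrm{SINR}}\ge\alpha\beta+\frac1S$$

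*with probability at least $1/2$.*

*(ii) In every admissible scene, the weight vector*

$$\mathbf w=\mathcal P\left\{\left(\mathbf F\mathbf F^H-\frac\beta\alpha\mathbf B\mathbf B^H\right)(\mathbf R-\mathbf I)\right\} \tag{7}$$

*satisfies $\|\mathbf H^H\mathbf w\|^2\le\alpha\beta|\mathbf g^H\mathbf w|^2$ and*

$$\frac1{\mathrm{SINR}}\le\alpha\beta+\frac{(1+\alpha\beta)^2+9\beta^2}{(1-\alpha\beta)^4}\cdot\frac1S. \tag{8}$$

*Proof:* See Appendix A.

Define the *ceiling* of a class of scenes as

$$\sup_{\mathbf R\mapsto\mathbf w}\ \liminf_{S\to\infty}\ \inf_{\text{scenes with signal power }S}\mathrm{SINR}.$$

Under (O), Theorem 1 says that the ceiling of the admissible class is exactly $1/(\alpha\beta)$. The coefficient of $1/S$ in (8) tends to one as $\beta\to0$, so the two bounds then agree at every SNR. Part (i) applies in particular to every data-dependent choice of parameters in the unified formulation of [7].

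## IV. The Optimal Uncertainty Radius

The usual advice is to choose $\varepsilon$ just large enough to cover the mismatch. In the point model, the smallest ball around $\mathbf a$ that meets every admissible signal direction has radius $\alpha/\sqrt{1+\alpha^2}$. The optimal radius is instead

$$\varepsilon^\star=\frac{\alpha}{\alpha+\beta}. \tag{9}$$

**Theorem 2.** *Consider the point model with $\beta^2+2\alpha\beta<1$.*

*(i) In every admissible scene, $\mathbf w=\mathbf w(\mathbf R-\mathbf I,\varepsilon^\star)$ exists, is unique, and satisfies $\|\mathbf H^H\mathbf w\|^2\le\alpha\beta|\mathbf g^H\mathbf w|^2$. If $\alpha+\beta<1/2$, then*

$$\frac1{\mathrm{SINR}}\le\alpha\beta+\frac1{(1-4(\alpha+\beta)^2)\,S}.$$

*(ii) There is a constant $C_{\alpha,\beta}$, depending only on $\alpha$ and $\beta$, with the following property. If the scene is admissible, $(1-\rho)\mathbf R\preceq\hat{\mathbf R}\preceq(1+\rho)\mathbf R$ and $\rho+1/S\le1/C_{\alpha,\beta}$, then $\mathbf w(\hat{\mathbf R},\varepsilon^\star)$ satisfies*

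$$\frac1{\mathrm{SINR}}\le\alpha\beta+C_{\alpha,\beta}\left(\rho+\frac1S\right).$$

*(iii) For every $\varepsilon\in(0,1)$ other than $\varepsilon^\star$, there are $\gamma>\alpha\beta$ and admissible scenes with arbitrarily large $S$ in which both $\mathbf w(\mathbf R-\mathbf I,\varepsilon)$ and $\mathbf w(\mathbf R,\varepsilon)$ have $1/\mathrm{SINR}\ge\gamma$.*

*Proof:* See Appendix B.

For $T\ge CN$, the sample covariance satisfies the matrix inequality in (ii) with $\rho=O(\sqrt{N/T})$ and probability $0.99$, whatever the scene. Hence the original beamformer of [3], run with radius (9), approaches the ceiling as $S$ and $T/N$ grow, uniformly in the interference. If the nominal steering vector has norm $\sqrt N$, the radius is multiplied by $\sqrt N$.

Formula (9) can be read through diagonal loading. By (5), the loading level is $\mu\varepsilon$, which is close to $S\varepsilon/(1-\varepsilon)$ when the signal dominates the output and $\mathbf w$ is close to $\mathbf a$. At $\varepsilon^\star$ this level is $\alpha S/\beta$, the interference power of the hardest twin scenes. Stronger interferers are nulled, and weaker ones are left to the sidelobes.

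## V. The Finite-Sample Law

The ceiling refers to the least favorable interference powers and to unlimited data. We now fix the powers and the number of snapshots. The governing quantity is

$$\phi=\max_{k:\,I_k>0}\ \min\left\{\frac{\beta^2I_k}{S},\ \frac{\alpha^2S}{I_k}+\frac kT\right\}, \tag{10}$$

with $\phi=0$ if all $I_k$ vanish.

### A. The Sampling Penalty

When the interference leakage is estimated from data, the desired signal acts as noise of power $S$. This produces the term $k/T$.

**Lemma 2.** *Assume (O). Fix $T$, $S>0$, $I_1\ge\dots\ge I_K>0$ and $k\le K$. For every beamformer there is an admissible scene with these powers in which, with probability at least $1/2$,*

$$\frac1{\mathrm{SINR}}\ge\frac1S+\frac1{100}\min\left\{\frac{\beta^2I_k}{S},\frac kT\right\}.$$

*Proof:* See Appendix C.

### B. The Stopped Sidelobe Canceller

The matching beamformer is a generalized sidelobe canceller [15] restricted to principal components, in the spirit of [16]. Its new ingredient is the rule that selects the rank. Take two disjoint blocks of $n=\lfloor T/2\rfloor$ snapshots and proceed in three stages.

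1. *Ranking.* From the first block, form the sample covariance of $\mathbf B^H\mathbf x[t]$. Let $\ell_1\ge\dots\ge\ell_q$ be its eigenvalues, and put $\ell_{q+1}=0$. Let $\mathbf V_m$ contain its $m$ leading orthonormal eigenvectors.

2. *Stopping.* Let $\mathbf X\in\mathbb C^{n\times N}$ have the rows $\mathbf x[t]^H/\sqrt n$ from the second block. Let $\boldsymbol\Pi_m$ be the orthogonal projector onto $\mathrm{range}(\mathbf X\mathbf B\mathbf V_m)$, with $\boldsymbol\Pi_0=\mathbf 0$. Put $\mathbf Y_m=(\mathbf I-\boldsymbol\Pi_m)\mathbf X\mathbf F$. Select the smallest $m\in\{0,\dots,q\}$ such that

$$\beta^2\ell_{m+1}\le\left(\alpha\beta+\frac{m+1}T\right)\|\mathbf Y_m\|^2. \tag{11}$$

3. *Steering.* Let $\mathbf u$ be a unit principal right singular vector of $\mathbf Y_m$. With $\dagger$ denoting the pseudoinverse, output

$$\mathbf w=\mathbf F\mathbf u-\mathbf B\mathbf V_m(\mathbf X\mathbf B\mathbf V_m)^\dagger\mathbf X\mathbf F\mathbf u. \tag{12}$$

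We call this the stopped sidelobe canceller (SSC). Besides the data it uses only $\mathbf F$, $\mathbf B$, $\alpha$ and $\beta$. It is invariant to the scale of the data, so it does not need the noise power.

### C. Minimax Result

**Theorem 3.**

*(i) Assume (O). For every $T$, all powers $S>0$ and $I_1\ge\dots\ge I_K>0$, and every beamformer, there is an admissible scene with these powers in which, with probability at least $1/2$,*

$$\frac1{\mathrm{SINR}}\ge\frac1S+\frac\phi{200}. \tag{13}$$

*(ii) Let $\eta=\sqrt\beta+\sqrt{N/T}+1/\sqrt S$. There is an absolute constant $C$ such that, in every admissible scene with $\eta\le1/C$, the SSC satisfies with probability at least $0.95$*

$$\frac1{\sqrt{\mathrm{SINR}}}\le\frac{1+C\eta}{\sqrt S}+C\sqrt\phi. \tag{14}$$

*Proof:* See Appendices C and D.

Under the hypotheses of both parts, the largest SINR that can be guaranteed with probability $0.95$ is therefore $\asymp(1/S+\phi)^{-1}$. The beamformer in (i) may know all the powers, while the SSC knows none of them. Moreover, as $\eta\to0$, the interference-free value $(1-o(1))S$ can be guaranteed if and only if $S\phi\to0$.

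## VI. Insight into the Limit

### A. Three Regimes of the Signal Power

Take one interferer with $\beta^2I\ge1$ and let $T\to\infty$. The minimax SINR is of order

- $S$, when $S\le\sqrt I/\alpha$;
- $I/(\alpha^2S)$, when $\sqrt I/\alpha\le S\le\beta I/\alpha$;
- $S/(\beta^2I)$, when $S\ge\beta I/\alpha$.

In the first regime, nulling the interferer is essentially free. In the second, a stronger signal lowers the best SINR that any method can guarantee. In the third, adaptive nulling gains at most a constant factor. With finite $T$ and $K$ interferers, maximizing (10) over their powers gives $\phi\asymp\alpha\beta+K/T$.

**Example 1.** Let $\alpha=0.1$ and $\beta=0.05$ in the point model. The ceiling is $23.0$ dB and is attained at $\varepsilon^\star=2/3$. The radius that just covers the mismatch is $0.0995$. For that radius, (20) with $\vartheta=\pi/6$ gives a scene whose high-SNR output SINR is $15.2$ dB. The usual choice thus gives up about $7.8$ dB of guaranteed performance, or more.

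### B. Linear Arrays with Calibration Error

Reconstruction methods use the array manifold, which might seem to carry much more information than the cones (3). Under an unstructured calibration error, the limit turns out to be the same.

Let $\mathbf a(\omega)=N^{-1/2}(e^{-j\omega n})_{n=0}^{N-1}$. Fix $\omega_0$ and $0<W_1<W_2<\pi$, and measure frequency distances modulo $2\pi$. Consider the scenes

$$\mathbf g=\sqrt S(\mathbf I+\boldsymbol\Delta)\mathbf a(\omega_s),\qquad\mathbf h_k=\sqrt{I_k}(\mathbf I+\boldsymbol\Delta)\mathbf a(\omega_k),\qquad\|\boldsymbol\Delta\|\le\delta. \tag{15}$$

Here $|\omega_s-\omega_0|\le W_1$ and $|\omega_k-\omega_0|\ge W_2$, and the interferers are at least $8\pi/N$ apart. The frequencies and $\boldsymbol\Delta$ are unknown. In this subsection $S$ and $I_1\ge\dots\ge I_K>0$ are the source powers in (15), and $\phi$ is (10) with $\alpha=\beta=\delta$.

**Theorem 4.** *Let $0<\delta\le1/C$, $N\ge C_W\log(1/\delta)$ and $1\le K\le N(\pi-W_2)/(4\pi)$, where $C_W$ depends only on $W_1$ and $W_2$.*

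*(i) For all powers, every $T$ and every beamformer, (13) holds with probability at least $1/2$ in some scene (15).*

*(ii) There are explicit matrices $\mathbf F,\mathbf B$ for which the SSC, run with $\alpha=\beta=3\delta$, achieves $1/\mathrm{SINR}\le C(1/S+\phi)$ with probability at least $0.95$ in every scene (15) with $S\ge C$ and $T\ge CN$.*

*(iii) If $\delta\to0$ and $K\log(1/\delta)/N\to0$, the ceiling of the class (15) is $(1+o(1))\delta^{-2}$.*

*Proof:* See Appendix E.

Uncertainty in the directions therefore imposes no ceiling of its own on a large array. The ceiling is set by the calibration error, and it is felt when the signal and an interferer have comparable powers.

**Remark 1.** The converses use Gaussian waveforms and, in Theorem 4, a non-diagonal $\boldsymbol\Delta$. Non-Gaussian signal structure, or knowledge that the errors affect only sensor gains and phases, may permit better performance. Theorem 4(ii) does cover gain and phase errors of size at most $\delta$.

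## VII. Conclusion

Part of the signal cancellation in robust adaptive beamforming is forced by the data. Twin scenes impose the exact ceiling $1/(\alpha\beta)$, and the classical worst-case beamformer reaches it at the single radius $\alpha/(\alpha+\beta)$. For given powers and finite training, the quantity (10) determines the best guaranteed SINR, and the stopped sidelobe canceller attains it up to absolute constants. We have not optimized those constants. Achievability at low array SNR, or with fewer than a constant multiple of $N$ snapshots, is not addressed by Theorem 3.

## Appendix A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Put $\beta'=\min\{\beta,\alpha S/I_k\}$ and $\alpha'=\beta'I_k/S\le\alpha$. Define

$$\mathbf g^\pm=\sqrt S(\mathbf e_0\pm\alpha'\mathbf e_k),\qquad\mathbf h_k^\pm=\sqrt{I_k}(\mathbf e_k\mp\beta'\mathbf e_0),$$

and $\mathbf h_l^\pm=\sqrt{I_l}\mathbf e_l$ for $l\ne k$. Both scenes are admissible and have the prescribed powers. The only part of $\mathbf R$ that depends on the sign is

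$$\pm(S\alpha'-I_k\beta')(\mathbf e_0\mathbf e_k^H+\mathbf e_k\mathbf e_0^H)=\mathbf 0.$$

Write $w_l=\mathbf e_l^H\mathbf w$. The two numerators in (2) sum to $2S(|w_0|^2+\alpha'^2|w_k|^2)$. The two denominators sum to at least

$$2(1+I_k\beta'^2)|w_0|^2+2(1+I_k)|w_k|^2\ge2(1+I_k\beta'^2)(|w_0|^2+\alpha'^2|w_k|^2).$$

One of the two SINRs is thus at most $S/(1+I_k\beta'^2)$, which is (6). ∎

*Proof of Theorem 1.* For (i), apply Lemma 1 with $I_1=\alpha S/\beta$. The output $\mathbf w$ has the same distribution in both scenes, and the two sets of weights on which (6) holds cover $\mathbb C^N$. One of them has probability at least $1/2$.

For (ii), let $\mathbf J=\mathbf F\mathbf F^H-(\beta/\alpha)\mathbf B\mathbf B^H$. The nonzero eigenvalues of $\mathbf J(\mathbf R-\mathbf I)$ are those of the Hermitian matrix $[\mathbf g,\mathbf H]^H\mathbf J[\mathbf g,\mathbf H]$. The largest one therefore satisfies

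$$\lambda\ge\mathbf g^H\mathbf J\mathbf g\ge(1-\alpha\beta)S.$$

Put $\mathbf u=\mathbf g\mathbf g^H\mathbf w\in\mathcal C_s$ and $\mathbf v=\mathbf H\mathbf H^H\mathbf w\in\mathcal C_i$, so that $\lambda\mathbf w=\mathbf J(\mathbf u+\mathbf v)$. Let $P_s=|\mathbf g^H\mathbf w|^2$, $P_i=\|\mathbf H^H\mathbf w\|^2$ and $z=\mathbf u^H\mathbf J\mathbf v$. Multiplying by $\mathbf u^H$ and by $\mathbf v^H$ shows that $z$ is real and

$$\lambda P_s=\mathbf u^H\mathbf J\mathbf u+z,\qquad\lambda P_i=\mathbf v^H\mathbf J\mathbf v+z.$$

With $U=\|\mathbf F^H\mathbf u\|$ and $V=\|\mathbf B^H\mathbf v\|$, the cone conditions give

$$\mathbf u^H\mathbf J\mathbf u\ge(1-\alpha\beta)U^2,\qquad\mathbf v^H\mathbf J\mathbf v\le-\frac\beta\alpha(1-\alpha\beta)V^2,\qquad|z|\le2\beta UV. \tag{16}$$

Consequently

$$\lambda(\alpha\beta P_s-P_i)\ge(1-\alpha\beta)\left(\alpha\beta U^2+\frac\beta\alpha V^2-2\beta UV\right)=(1-\alpha\beta)\frac\beta\alpha(\alpha U-V)^2\ge0.$$

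It remains to bound the noise. Since $P_i\ge0$, (16) gives $V\le2\alpha U/(1-\alpha\beta)$. Since $\|[\mathbf F,\mathbf B]\|\le1$,

$$\lambda^2\|\mathbf w\|^2\le(U+\beta V)^2+\frac{\beta^2}{\alpha^2}(\alpha U+V)^2\le\frac{(1+\alpha\beta)^2+9\beta^2}{(1-\alpha\beta)^2}U^2.$$

Now $U^2=SP_s$, so $P_s>0$, and (8) follows from $\lambda\ge(1-\alpha\beta)S$. ∎

## Appendix B. Proof of Theorem 2

In this appendix, constants may depend on $\alpha$ and $\beta$. Until Step 4, let $\varepsilon=\varepsilon^\star$. Define

$$\kappa=\frac{1+\beta^2}{1-\alpha^2\beta^2},\qquad D(c)=(1+\alpha^2)\varepsilon c-\alpha^2.$$

Then $D_0=D(\varepsilon)=\varepsilon^2(1-2\alpha\beta-\beta^2)>0$ and $D_1=D(1)=\varepsilon(1-\alpha\beta)$. The inequality $D_0>0$ says that $\varepsilon^2>\alpha^2/(1+\alpha^2)$. Also $\kappa D_0<1$, because

$$(1+\beta^2)(1-2\alpha\beta-\beta^2)\le1-2\alpha\beta<1-\alpha^2\beta^2.$$

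*Step 1: splitting a vector between the cones.* Let $\|\mathbf w\|=1$ with $c=\mathbf a^H\mathbf w\in(\varepsilon,1]$, and write $D=D(c)$. Suppose that

$$\mathbf u+\mathbf v=\mathbf a-\varepsilon\mathbf w-\mathbf r,\qquad\mathbf u\in\mathcal C_s,\quad\mathbf v\in\mathcal C_i,\quad\|\mathbf r\|\le1.$$

Put $\iota=\mathrm{Re}[\mathbf w^H\mathbf v]/(c-\varepsilon)$. We claim that

$$2(D-D_0)\,\iota\le\kappa D^2-D_0+C\|\mathbf r\|, \tag{17}$$

$$\kappa D^2-D_0\le2(D-D_0)\frac{\alpha\beta}{1+\alpha\beta}. \tag{18}$$

Decompose $\mathbf w=c\mathbf a+\mathbf w_\perp$ and $\mathbf v=v_0\mathbf a+\mathbf v_\perp$ orthogonally, and let $V=\|\mathbf v_\perp\|$. The cone conditions give

$$|v_0|\le\beta V,\qquad\|\varepsilon\mathbf w_\perp+\mathbf v_\perp\|\le\alpha|1-\varepsilon c-v_0|+2\|\mathbf r\|.$$

In particular $V\le4/(1-\alpha\beta)$. Square the second inequality, use the first, and add $2\varepsilon c\,\mathrm{Re}\,v_0$ to both sides. This yields

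$$2\varepsilon\,\mathrm{Re}[\mathbf w^H\mathbf v]\le2D\,\mathrm{Re}\,v_0-(1-\alpha^2\beta^2)V^2+\alpha^2(1-\varepsilon c)^2-\varepsilon^2(1-c^2)+C\|\mathbf r\|.$$

Maximizing over $V$ shows that the first two terms sum to at most $\beta^2D^2/(1-\alpha^2\beta^2)$. The next two sum to $(D^2-D_0)/(1+\alpha^2)$. Multiplying by $1+\alpha^2$ and using $D-D_0=(1+\alpha^2)\varepsilon(c-\varepsilon)$ proves (17).

The left side of (18) is convex in $D$ and the right side is affine, so it suffices to check the endpoints of $[D_0,D_1]$. At $D_0$ the inequality follows from $\kappa D_0<1$. At $D_1$ both sides equal $2\varepsilon^2\beta^2(1+\alpha^2)/(1+\alpha\beta)$, where we use $\alpha(1-\varepsilon)=\varepsilon\beta$. This proves (18).

With $\sigma=\sqrt{1-c^2}$, admissibility also gives

$$|\mathbf g^H\mathbf w|\ge\sqrt S(c-\alpha\sigma)\ge\sqrt S\left(\varepsilon-\alpha\sqrt{1-\varepsilon^2}\right)>0. \tag{19}$$

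*Step 2: part (i).* The range of $\mathbf R-\mathbf I$ contains $\mathbf g$, so $\tau_0\le\alpha^2/(1+\alpha^2)<\varepsilon^2$. The solution thus exists, is unique, and satisfies (5). Step 1 applies with

$$\mathbf u=\mathbf g\mathbf g^H\mathbf w/\mu,\qquad\mathbf v=\mathbf H\mathbf H^H\mathbf w/\mu,\qquad\mathbf r=\mathbf 0.$$

In the notation of Appendix A, $\iota=P_i/(P_s+P_i)$. Hence (17) and (18) give $P_i\le\alpha\beta P_s$.

Since $\iota\ge0$, (17) also gives $\kappa D^2\ge D_0$. As $0<D\le\varepsilon c$, we obtain

$$c^2\ge\frac{D_0}{\kappa\varepsilon^2}\ge1-3\alpha\beta-2\beta^2.$$

Therefore $(c-\alpha\sigma)^2\ge1-2\sigma^2-\alpha^2\ge1-4(\alpha+\beta)^2$, and (19) bounds the noise term.

*Step 3: part (ii).* Let $\nu=\rho+1/S$ be sufficiently small. Put $\mathbf M=[\mathbf g,\mathbf H,\mathbf I]$, so that $\mathbf R=\mathbf M\mathbf M^H$. Then

$$\hat{\mathbf R}=\mathbf M(\mathbf I+\mathbf E)\mathbf M^H,\qquad\mathbf E=\mathbf M^H\mathbf R^{-1}(\hat{\mathbf R}-\mathbf R)\mathbf R^{-1}\mathbf M,\qquad\|\mathbf E\|\le\rho.$$

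Let $\mathbf w$ be the normalized solution and $P=\mathbf w^H\mathbf R\mathbf w$. Partition $(\mathbf I+\mathbf E)\mathbf M^H\mathbf w$ as $(o_s,\mathbf o_i,\mathbf o_n)$, following the blocks of $\mathbf M$. This vector is within $\rho\sqrt P$ of $\mathbf M^H\mathbf w$.

By (19), $P\ge S/C$. By (5), $\mu=\mathbf w^H\hat{\mathbf R}\mathbf w/(c-\varepsilon)\ge(1-\rho)P$. Step 1 thus applies with $\mathbf u=\mathbf go_s/\mu$, $\mathbf v=\mathbf H\mathbf o_i/\mu$ and $\mathbf r=\mathbf o_n/\mu$, where

$$\|\mathbf r\|\le\frac{1+\rho\sqrt P}{(1-\rho)P}\le C\nu,\qquad\iota=\frac{\mathrm{Re}[\mathbf w^H\mathbf H\mathbf o_i]}{\mathbf w^H\hat{\mathbf R}\mathbf w},\qquad\left|\iota-\frac{P_i}P\right|\le C\rho.$$

In particular $\iota\ge-C\rho$, so (17) gives $\kappa D^2\ge D_0-C\nu$. Because $\sqrt{D_0/\kappa}>D_0$, this implies $D-D_0\ge1/C$ for small $\nu$. Now (17) and (18) give

$$\frac{P_i}P\le\frac{\alpha\beta}{1+\alpha\beta}+C\nu.$$

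Together with $\|\mathbf w\|^2/P\le C\nu$ and $P=P_s+P_i+\|\mathbf w\|^2$, this proves (ii).

*Step 4: part (iii).* Now let $\varepsilon\in(0,1)$ be arbitrary. Choose a unit vector $\mathbf e\perp\mathbf a$, and put

$$\mathbf w=\mathbf a\cos\vartheta+\mathbf e\sin\vartheta,\qquad\mathbf g_0=\mathbf a-\alpha\mathbf e,\qquad\mathbf h_0=\beta\mathbf a+\mathbf e.$$

Then $\mathbf a-\varepsilon\mathbf w=b_s\mathbf g_0+b_i\mathbf h_0$, where

$$b_s=\frac{1-\varepsilon\cos\vartheta+\beta\varepsilon\sin\vartheta}{1+\alpha\beta},\qquad b_i=\frac{\alpha(1-\varepsilon\cos\vartheta)-\varepsilon\sin\vartheta}{1+\alpha\beta}.$$

For small $|\vartheta|$, the numbers $b_s$, $b_i$, $\mathbf g_0^H\mathbf w$, $\mathbf h_0^H\mathbf w$ and $\cos\vartheta-\varepsilon$ are positive. Whenever they are, any $\mu>0$ defines an admissible scene through

$$\mathbf g\mathbf g^H=\frac{\mu b_s}{\mathbf g_0^H\mathbf w}\mathbf g_0\mathbf g_0^H,\qquad\mathbf H\mathbf H^H=\frac{\mu b_i}{\mathbf h_0^H\mathbf w}\mathbf h_0\mathbf h_0^H.$$

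In this scene $\mathbf w$ satisfies (5) with $\boldsymbol\Sigma=\mathbf R-\mathbf I$ and $\tau_0=0$, so it is the normalized solution. Moreover,

$$\frac{P_i}{P_s+P_i}=\frac{b_i(\beta\cos\vartheta+\sin\vartheta)}{\cos\vartheta-\varepsilon}. \tag{20}$$

At $\vartheta=0$ this equals $\alpha\beta/(1+\alpha\beta)$, and its derivative is

$$\frac{\alpha-\varepsilon(\alpha+\beta)}{(1+\alpha\beta)(1-\varepsilon)}.$$

If $\varepsilon\ne\varepsilon^\star$, a small $\vartheta$ of suitable sign gives a ratio $P_i/P_s>\alpha\beta$ that does not depend on $\mu$.

For $\boldsymbol\Sigma=\mathbf R$, the solution lies in $\mathrm{span}(\mathbf a,\mathbf e)$, since projection onto this plane preserves feasibility and does not increase the objective. On the plane, $\mathbf R/\mu$ converges as $\mu\to\infty$ to the fixed positive definite matrix $(\mathbf R-\mathbf I)/\mu$. The minimizers converge as well, which proves (iii). ∎

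## Appendix C. Proofs of Lemma 2 and Theorem 3(i)

*Proof of Lemma 2.* We use the standard device of a Gaussian prior concentrated on the parameter set [17]. Put $y=\beta^2I_k/S$. For $\boldsymbol\theta\in\mathbb C^k$, define

$$\mathbf g=\sqrt S\mathbf e_0,\qquad\mathbf h_l=\sqrt{I_l}\mathbf e_l+\sqrt S\theta_l\mathbf e_0\quad(l\le k),\qquad\mathbf h_l=\sqrt{I_l}\mathbf e_l\quad(l>k).$$

This scene has the prescribed powers. By the Cauchy–Schwarz inequality, it is admissible when $\|\boldsymbol\theta\|^2\le y$.

A weight vector defines the estimate $\hat\theta_l=-\sqrt{I_l/S}\,(\mathbf w^H\mathbf e_l)/(\mathbf w^H\mathbf e_0)$, and (2) gives

$$\frac1{\mathrm{SINR}}\ge\frac1S+\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2. \tag{21}$$

If $\mathbf w^H\mathbf e_0=0$, the SINR vanishes and we take $\hat{\boldsymbol\theta}=\mathbf 0$.

Draw $\boldsymbol\theta\sim\mathcal{CN}(\mathbf 0,\tau^2\mathbf I)$ with $\tau^2=\frac1{10}\min\{1/T,y/k\}$. Reveal to the beamformer all of $\boldsymbol\xi[t]$, $\mathbf n[t]$ and $s[t]+\sum_{l\le k}\theta_l\xi_l[t]$. These determine the snapshots. The posterior of $\boldsymbol\theta$ is Gaussian with precision matrix $\tau^{-2}\mathbf I+\boldsymbol\Xi^H\boldsymbol\Xi$, where $\boldsymbol\Xi=(\xi_l[t])\in\mathbb C^{T\times k}$.

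The posterior density is at most $\pi^{-k}$ times the determinant of that matrix. By Hadamard's inequality and independence of the columns, the expected determinant is at most $(\tau^{-2}+T)^k$. A ball of radius $r$ in $\mathbb C^k$ has volume $\pi^kr^{2k}/k!$. For $r^2=k\tau^2/10$, it follows that

$$\Pr\{\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|\le r\}\le\frac{r^{2k}(\tau^{-2}+T)^k}{k!}\le(0.11e)^k\le0.3.$$

Markov's inequality gives $\Pr\{\|\boldsymbol\theta\|^2>y\}\le0.1$. Hence there is an admissible $\boldsymbol\theta$ for which the error exceeds $r$ with probability at least $0.6$. Since $r^2=\min\{k/T,y\}/100$, (21) proves the lemma. ∎

*Proof of Theorem 3(i).* For the maximizing index in (10),

$$\phi\le\min\left\{\frac{\beta^2I_k}S,\frac{\alpha^2S}{I_k}\right\}+\min\left\{\frac{\beta^2I_k}S,\frac kT\right\}.$$

One of the two terms is at least $\phi/2$. If it is the first, apply Lemma 1 as in the proof of Theorem 1(i). Otherwise apply Lemma 2. ∎

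## Appendix D. Proof of Theorem 3(ii)

Throughout, $\eta$ is below a sufficiently small absolute constant. Write $\mathbf R_B=\mathbf B^H\mathbf R\mathbf B$ and $\mathbf Q=\mathbf B^H\mathbf R_{i+n}\mathbf B\succ\mathbf 0$. For $1\le k\le q+1$, put

$$y_k=\frac{\beta^2I_k}S,\qquad\hat y_k=\frac{\beta^2\ell_k}S,\qquad\gamma_k=\alpha\beta+\frac kT\le2\eta^2.$$

Also put $d_0=0$ and $d_m=\alpha^2S/\ell_m+m/T$ for $1\le m\le q$.

*Step 1: a good event.* We have $\mathbf X=\boldsymbol\Omega[\mathbf g,\mathbf H,\mathbf I]^H$, where $\boldsymbol\Omega$ has $n$ rows, at most $3N$ columns, and independent $\mathcal{CN}(0,1/n)$ entries. Let $\mathbf s$ be its first column.

Such a matrix with $d\le n$ columns has all its singular values within $C\sqrt{d/n}$ of one, with probability at least $0.99$. This is [18, Theorem 4.6.1], applied to the real and imaginary parts placed side by side. Applying it to both blocks, with probability at least $0.98$ the following hold:

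- **(a)** The sample covariance of the Ranking stage lies between $\mathbf R_B/2$ and $2\mathbf R_B$.
- **(b)** The singular values of $\boldsymbol\Omega$ lie in $[1-C\eta,1+C\eta]$.

By (a) and Weyl's inequality,

$$I_k/2\le\ell_k\le2(I_k+1+\alpha^2S). \tag{22}$$

Condition on the first block, and define

$$\mathbf b_m=\mathbf B\mathbf V_m(\mathbf V_m^H\mathbf R_B\mathbf V_m)^{-1}\mathbf V_m^H\mathbf B^H\mathbf g.$$

In the second block, $\mathbf b_m^H\mathbf x[t]$ is the conditional mean of $s[t]$ given $\mathbf V_m^H\mathbf B^H\mathbf x[t]$. Thus $\mathbf s-\mathbf X\mathbf b_m$ is independent of $\boldsymbol\Pi_m$, and its entries are i.i.d. circular Gaussian with variance at most $1/n$. A Chernoff bound for a sum of $m$ exponential variables gives

$$\Pr\{\|\boldsymbol\Pi_m(\mathbf s-\mathbf X\mathbf b_m)\|^2>12m/n\}\le2^me^{-6m}.$$

These probabilities sum over $m\ge1$ to less than $0.01$. Under (a) and (b), we also have $\|\mathbf X\mathbf b_m\|^2\le C\,\mathbf b_m^H\mathbf R\mathbf b_m\le C\alpha^2S/\ell_m$. Hence, with probability at least $0.95$, (a) and (b) hold together with

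$$\|\boldsymbol\Pi_m\mathbf s\|^2\le Cd_m\qquad(0\le m\le q). \tag{23}$$

The rest of the proof is deterministic on this event.

*Step 2: the interference left at a safe rank.* Call $m$ *safe* if $m=0$ or $\hat y_m\ge\gamma_m/2$. For safe $m\ge1$,

$$\ell_m\ge\frac{\alpha S}{2\beta}\ge4\alpha^2S,\qquad d_m\le2\gamma_m\le4\hat y_m. \tag{24}$$

Let $\mathbf L=\mathbf I-\mathbf V_m(\mathbf V_m^H\mathbf Q\mathbf V_m)^{-1}\mathbf V_m^H\mathbf Q$, with $\mathbf L=\mathbf I$ for $m=0$. We claim that for safe $m$,

$$\|\mathbf L\|\le3,\qquad\|\mathbf Q^{1/2}\mathbf L\|^2\le17(I_{m+1}+1). \tag{25}$$

The cases $m=0$ and $m=q$ are immediate. Otherwise, (a) and (24) give

$$\mathbf V_m^H\mathbf Q\mathbf V_m\succeq(\ell_m/2-\alpha^2S)\mathbf I\succeq(\ell_m/4)\mathbf I.$$

Since $\mathbf L\mathbf V_m=\mathbf 0$, it suffices to consider a unit vector $\mathbf v\perp\mathrm{range}(\mathbf V_m)$. By (a), $\mathbf v^H\mathbf Q\mathbf v\le2\ell_m$. The vectors $\mathbf L\mathbf v$ and $(\mathbf I-\mathbf L)\mathbf v$ are $\mathbf Q$-orthogonal, and the latter lies in $\mathrm{range}(\mathbf V_m)$. Therefore

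$$\|(\mathbf I-\mathbf L)\mathbf v\|^2\le8,\qquad\|\mathbf L\mathbf v\|^2\le9,\qquad\theta:=\|\mathbf Q^{1/2}\mathbf L\mathbf v\|^2\le2\ell_m.$$

The vectors $\mathbf r=\mathbf V_m\mathbf c+z\mathbf L\mathbf v$ form a space of dimension $m+1$, on which

$$\mathbf r^H\mathbf Q\mathbf r\ge\frac\theta8\left(\|\mathbf c\|^2+8|z|^2\right),\qquad\|\mathbf r\|^2\le(\|\mathbf c\|+3|z|)^2\le\frac{17}8\left(\|\mathbf c\|^2+8|z|^2\right).$$

By the Courant–Fischer theorem, $\theta/17$ is at most the $(m+1)$th largest eigenvalue of $\mathbf Q$. That eigenvalue is at most $I_{m+1}+1$, which proves (25).

*Step 3: the residual is close to the signal.* Since $\mathrm{range}(\mathbf H)\subset\mathcal C_i$, the map $\mathbf B^H\mathbf h\mapsto\mathbf F^H\mathbf h$ for $\mathbf h\in\mathrm{range}(\mathbf H)$ is well defined and has norm at most $\beta$. Thus $\mathbf H^H\mathbf F=\mathbf H^H\mathbf B\mathbf G$ for some $\mathbf G$ with $\|\mathbf G\|\le\beta$. For safe $m$, put

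$$\mathbf W=(\mathbf F-\mathbf B\mathbf G)+\mathbf B\mathbf L\mathbf G,\qquad\mathbf f=\mathbf W^H\mathbf g.$$

The columns of $\mathbf W-\mathbf F$ lie in $\mathrm{range}(\mathbf B\mathbf V_m)$, so $\mathbf Y_m=(\mathbf I-\boldsymbol\Pi_m)\mathbf X\mathbf W$. By (25),

$$\|\mathbf f-\mathbf F^H\mathbf g\|\le4\alpha\beta\sqrt S,\qquad\|\mathbf R_{i+n}^{1/2}\mathbf W\|\le1+\beta+5\beta\sqrt{I_{m+1}+1}.$$

Now

$$\mathbf Y_m-\mathbf s\mathbf f^H=-\boldsymbol\Pi_m\mathbf s\mathbf f^H+(\mathbf I-\boldsymbol\Pi_m)(\mathbf X-\mathbf s\mathbf g^H)\mathbf W.$$

Hence (b) and (23) give

$$r_m:=\frac{\|\mathbf Y_m-\mathbf s\mathbf f^H\|}{\sqrt S}\le\frac{1+C\eta}{\sqrt S}+C\sqrt{y_{m+1}}+C\sqrt{d_m}. \tag{26}$$

We have $y_{m+1}\le2\hat y_{m+1}$ by (22), and $d_m\le4\eta^2$ by (24). Also $\|\mathbf s\mathbf f^H\|/\sqrt S$ is within $C\eta$ of one. It follows that

$$\left|\frac{\|\mathbf Y_m\|}{\sqrt S}-1\right|\le C\left(\eta+\sqrt{\hat y_{m+1}}\right). \tag{27}$$

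*Step 4: the selected rank is safe.* Rule (11) reads $\hat y_{m+1}\le\gamma_{m+1}\|\mathbf Y_m\|^2/S$. Suppose that $m$ is safe and the rule does not stop there. If $\hat y_{m+1}\ge\gamma_{m+1}$, then $m+1$ is safe. Otherwise (27) gives $\|\mathbf Y_m\|^2\ge S/2$, so $\hat y_{m+1}>\gamma_{m+1}/2$ and again $m+1$ is safe. By induction, the selected rank is safe.

From now on, $m$ is the selected rank. By (11) and (27),

$$\sqrt{\hat y_{m+1}}\le\sqrt{\gamma_{m+1}}\left(1+C\eta+C\sqrt{\hat y_{m+1}}\right).$$

For small $\eta$ this gives $\hat y_{m+1}\le2\gamma_{m+1}$. Then (26) and (27) yield

$$r_m\le C\eta,\qquad\|\mathbf Y_m\|^2\ge(1-C\eta)S. \tag{28}$$

*Step 5: comparison with $\phi$.* Note that

$$\phi=\max_{k:\,y_k>0}\min\left\{y_k,\ \frac{(\alpha\beta)^2}{y_k}+\frac kT\right\}.$$

Since $y_{m+1}\le4\gamma_{m+1}$, either $y_{m+1}\le8(m+1)/T$ or $y_{m+1}^2\le64(\alpha\beta)^2$. In both cases $y_{m+1}\le64\phi$.

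If $m\ge1$, then (22) and (24) give $\ell_m\le4(I_m+1)$. Hence

$$d_m\le4\hat y_m\le16y_m+16\beta^2/S.$$

When $y_m>0$, (22) also gives $d_m\le2((\alpha\beta)^2/y_m+m/T)$. In all cases $d_m\le16\phi+16\beta^2/S$, and (26) becomes

$$r_m\le\frac{1+C\eta}{\sqrt S}+C\sqrt\phi. \tag{29}$$

*Step 6: the output SINR.* By (12), $\mathbf X\mathbf w=\mathbf Y_m\mathbf u$. Thus

$$(\mathbf Y_m-\mathbf s\mathbf f^H)\mathbf u=\boldsymbol\Omega\begin{bmatrix}\mathbf g^H\mathbf w-\mathbf f^H\mathbf u\\\mathbf H^H\mathbf w\\\mathbf w\end{bmatrix}.$$

By (b), $\mathbf w^H\mathbf R_{i+n}\mathbf w\le(1+C\eta)Sr_m^2$. Since $\|\mathbf X\mathbf w\|=\|\mathbf Y_m\|$, (b) and (28) give $\mathbf w^H\mathbf R\mathbf w\ge(1-C\eta)S$. Subtracting, and using $r_m\le C\eta$, gives $|\mathbf g^H\mathbf w|^2\ge(1-C\eta)S$. Therefore $\mathrm{SINR}^{-1/2}\le(1+C\eta)r_m$, and (29) proves (14). ∎

## Appendix E. Proof of Theorem 4

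*Step 1: the converse.* Take $\omega_s=\omega_0$. Choose $K$ frequencies $\omega_0+8\pi l/N$, with $l$ an integer and $8\pi l/N\in[W_2,2\pi-W_2]$. The bound on $K$ makes this possible, and the separation condition holds when $C_W$ is large enough. The nominal steering vectors $\mathbf e_0,\dots,\mathbf e_K$ of these sources are orthonormal.

The scenes used for Lemmas 1 and 2 then have the form (15), with

$$\boldsymbol\Delta=\pm(\alpha'\mathbf e_k\mathbf e_0^H-\beta'\mathbf e_0\mathbf e_k^H)\qquad\text{and}\qquad\boldsymbol\Delta=\mathbf e_0\sum_{l\le k}\sqrt{S/I_l}\,\theta_l\mathbf e_l^H,$$

respectively. Both matrices have norm at most $\delta$ when $\alpha=\beta=\delta$ and $\|\boldsymbol\theta\|^2\le\delta^2I_k/S$. The SINR bounds in those proofs use only orthonormality. This proves (i), and shows that the ceiling is at most $\delta^{-2}$.

*Step 2: the filters.* Define $p_0$ and $\gamma>0$ by $p_0+\gamma=\cos^2(W_1/2)$ and $p_0-\gamma=\cos^2(W_2/2)$. Let $L=\lceil\gamma^{-2}\log(1/\delta)\rceil$, and take $C_W$ large enough that $N\ge4L$. Put

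$$f(\omega)=\Pr\left\{\mathrm{Binomial}\left(L,\cos^2\frac{\omega-\omega_0}2\right)\ge Lp_0\right\}.$$

This is a trigonometric polynomial $\sum_{|l|\le L}f_le^{-j\omega l}$ with values in $[0,1]$. By Hoeffding's inequality, $f\ge1-\delta^2$ on the signal sector and $f\le\delta^2$ on the interference sector. For $L\le n\le N-1-L$, define

$$(\mathbf F^H\mathbf x)_n=\sum_{|l|\le L}f_lx_{n+l},\qquad(\mathbf B^H\mathbf x)_n=x_n-(\mathbf F^H\mathbf x)_n.$$

Both matrices have full column rank, because their columns are distinct shifts of a nonzero filter. Since $f^2+(1-f)^2\le1$, Parseval's identity gives $\mathbf F\mathbf F^H+\mathbf B\mathbf B^H\preceq\mathbf I$. With a prime denoting restriction to the central $N-2L$ sensors, $\mathbf F^H\mathbf a(\omega)=f(\omega)\mathbf a(\omega)'$.

*Step 3: admissibility.* The Montgomery–Vaughan inequality [19] gives the following. For frequencies at least $8\pi/N$ apart and any $N'$ consecutive integers $n$,

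$$\left|\sum_n\Big|\sum_kc_ke^{-j\omega_kn}\Big|^2-N'\|\mathbf c\|^2\right|\le\frac N4\|\mathbf c\|^2.$$

Let $\mathbf b=\sum_kc_k\mathbf a(\omega_k)$. Taking $N'=N$ and $N'=N-2L$, we obtain

$$\tfrac34\|\mathbf c\|^2\le\|\mathbf b\|^2\le\tfrac54\|\mathbf c\|^2,\qquad\|\mathbf F^H\mathbf b\|\le2\delta^2\|\mathbf b\|,\qquad\|\mathbf b'\|^2\ge\tfrac15\|\mathbf b\|^2. \tag{30}$$

Each of the $2L$ discarded entries of $\mathbf b$ has squared modulus at most $K\|\mathbf c\|^2/N$. Hence $\|\mathbf b'\|\ge\chi\|\mathbf b\|$, where $\chi^2=\max\{1/5,\,1-3LK/N\}$. It follows that

$$\|\mathbf F^H(\mathbf I+\boldsymbol\Delta)\mathbf b\|\le(\delta+2\delta^2)\|\mathbf b\|,\qquad\|\mathbf B^H(\mathbf I+\boldsymbol\Delta)\mathbf b\|\ge(\chi-\delta-2\delta^2)\|\mathbf b\|. \tag{31}$$

The same bounds hold for $\mathbf b=\mathbf a(\omega_s)$ with $\mathbf F$ and $\mathbf B$ exchanged. Every scene (15) is therefore admissible with

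$$\alpha=\beta=\tilde\delta:=\frac{\delta+2\delta^2}{\chi-\delta-2\delta^2}.$$

*Step 4: conclusion.* For $\delta\le1/20$ we have $\tilde\delta\le3\delta$. By (30) and (31), the singular values of $\mathbf B^H(\mathbf I+\boldsymbol\Delta)[\mathbf a(\omega_1),\dots,\mathbf a(\omega_K)]$ lie between two positive absolute constants, and so does $\|\mathbf F^H(\mathbf I+\boldsymbol\Delta)\mathbf a(\omega_s)\|$. The powers defined in Section II-A thus differ from the source powers by absolute factors. These factors, and the replacement of $\delta$ by $3\delta$, change (10) by at most an absolute factor. Theorem 3(ii) now gives (ii).

In the limit of (iii), $\chi\to1$ and $\tilde\delta=(1+o(1))\delta$. By Theorem 1(ii) the ceiling is at least $\tilde\delta^{-2}$, and by Step 1 it is at most $\delta^{-2}$. ∎
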